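# PROJECTION-BASED APPROXIMATION AND ANGULAR SMOOTHNESS: EXACT RATES IN EVERY DIMENSION, FOR LIGHT AND HEAVY TAILS

Claude

*Autonomous unpublished manuscript*

Donoho and Johnstone showed that sums of ridge functions approximate unusually well those functions that vary slowly with angle. Their theorem is an upper bound for equally spaced directions and Gaussian measure on the plane, and it loses a logarithm in the most favorable case. What is the true rate? Does the gain survive in higher dimensions and under other measures? How much more comes from choosing the directions to suit the function?

We find the exact order of the error in every dimension $d$, for every density proportional to $\exp(-|x|^\alpha/\alpha)$ with $\alpha>1$, and for both fixed and free directions. No logarithms occur. Enough angular smoothness lowers the effective dimensionality to $(d+1)/2$ when $1<\alpha\le2$, and to $d-(d-1)/\alpha$ when $\alpha\ge2$. For $\alpha\le1$ there is no uniform convergence. At intermediate degrees of angular smoothness we also find the exact asymptotic constant for fixed directions, and show that free directions reduce the worst-case squared error by a factor smaller than $e$, whatever the dimension. The proofs rest on an energy identity linking the spherical harmonic components of a ridge function.

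*AMS subject classifications.* Primary 41A30; secondary 41A25, 41A63, 62G08.

*Key words and phrases.* Projection pursuit, ridge functions, angular smoothness, effective dimensionality, Freud weights, spherical harmonics.

**1. Introduction.** Projection pursuit regression [Friedman and Stuetzle (1981)] models a surface on $\mathbb R^d$ by a sum of ridge functions,

$$h(x)=\sum_{i=1}^n g_i(\theta_i\cdot x),\qquad |\theta_i|=1. \tag{1.1}$$

When the profiles $g_i$ are polynomials of degree at most $m$, the complexity of the fit is $N=nm$. One would like to know which surfaces are described economically in this way.

Donoho and Johnstone (1989), hereafter DJ, identified angular smoothness as a favorable property. Take $d=2$ and Gaussian measure, and suppose that $f$ has $p$ Cartesian and $q$ angular derivatives in mean square. Their main result, Theorem 6.1, bounds the squared error from equally spaced directions by

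$$CN^{-p/(1+p/(2q))}\quad\text{if } p/2\le q<p,\qquad\qquad C(N/\log^2N)^{-p/1.5}\quad\text{if } q=p. \tag{1.2}$$

Ordinary polynomials achieve only $N^{-p/2}$. The proof uses Hermite polynomials, which tie it to the Gaussian, and circulant matrices, which tie it to the plane. DJ list higher dimensions and other measures, heavier tailed ones in particular, as open problems.

This paper treats all $d\ge2$ and the densities proportional to $w(|x|)$, where

$$w(r)=\exp(-r^\alpha/\alpha).$$

The Gaussian is $\alpha=2$. An example shows what to expect. A general polynomial of degree $m$ calls for about $m^{d-1}$ directions. We shall see that a radial polynomial can be matched to any fixed relative accuracy with $O(m^{(d-1)/2})$ directions if $1<\alpha\le2$, and with $O(m^{(d-1)(1-1/\alpha)})$ directions if $\alpha\ge2$. The saving persists for functions that are smooth enough in angle.

To state the results, let $\sigma$ be the uniform probability on $S^{d-1}$ and put

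$$\|f\|^2=\int_0^\infty\!\!\int f(r\omega)^2\,\sigma(d\omega)\,w(r)r^{d-1}\,dr .$$

Let $\Pi_k$ denote projection, in the variable $\omega$, onto the space $\mathscr H_k$ of spherical harmonics of degree $k$. For an integer $p\ge1$ and a real $q>0$, Cartesian and angular smoothness are measured by

$$\|f\|_{(p)}^2=\sum_{|\gamma|\le p}\|\partial^\gamma f\|^2,\qquad [f]_q^2=\sum_k\{k(k+d-2)\}^q\|\Pi_kf\|^2 .$$

Fix $B_0,B>0$ and let $\mathscr A_{pq}=\{f:\|f\|_{(p)}\le B_0,\ [f]_q\le B\}$. When $d=\alpha=2$, the class in DJ's theorem lies between two such classes having the same $B$.

For a set $\Theta$ of at most $n$ directions, let $\mathscr R_m(\Theta)$ consist of the sums (1.1) with profiles of degree at most $m$. The value $m=\infty$ allows arbitrary locally square integrable profiles. The worst-case squared errors for fixed and for free directions are

$$\mathscr E^{\rm fix}_{n,m}=\inf_\Theta\sup_{f\in\mathscr A_{pq}}\operatorname{dist}^2(f,\mathscr R_m(\Theta)),\qquad \mathscr E^{\rm free}_{n,m}=\sup_{f\in\mathscr A_{pq}}\inf_\Theta\operatorname{dist}^2(f,\mathscr R_m(\Theta)).$$

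Clearly $\mathscr E^{\rm free}_{n,m}\le\mathscr E^{\rm fix}_{n,m}$. Two thresholds for $q$ govern their behavior:

$$q_0=p(1-1/\alpha),\qquad q_1=\min(p,2q_0).$$

Angular smoothness starts to help at $q_0$ and stops helping at $q_1$.

**THEOREM 1.1.** *Let $d\ge2$, $\alpha>1$, $q\ge q_0$ and $s=\min(q,q_1)$. Uniformly in $n\ge1$ and $1\le m\le\infty$,*

$$\mathscr E^{\rm free}_{n,m}\asymp\mathscr E^{\rm fix}_{n,m}\asymp m^{-2q_0}+n^{-2s/(d-1)}. \tag{1.3}$$

*Hence, for either kind of directions, the least error subject to $nm\le N$ is of exact order*

$$N^{-2q_0/d^*},\qquad d^*=1+(d-1)q_0/s. \tag{1.4}$$

*The upper bound in (1.3) is attained by directions depending only on $n$ and $d$. For $d=2$ they may be taken equally spaced.*

For $d=\alpha=2$, this removes the logarithm from (1.2) and shows that no choice of directions improves the resulting rates. In general, polynomials with $N$ coefficients have squared error of order $N^{-2q_0/d}$, so $d^*$ is an effective dimensionality in the sense of DJ. The interest of the theorem lies in the range $q>q_0$, where $d^*<d$. Table 1 gives some values.

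TABLE 1. *Effective dimensionality $d^*$ when $q\ge q_1$.*

| | $d=2$ | $d=3$ | $d=4$ | $d=10$ |
|---|---|---|---|---|
| $1<\alpha\le2$ | 1.5 | 2 | 2.5 | 5.5 |
| $\alpha=4$ | 1.75 | 2.5 | 3.25 | 7.75 |
| $\alpha=10$ | 1.9 | 2.8 | 3.7 | 9.1 |

Between the thresholds one can say more. Put $K_n=\{(d-1)!\,n\}^{1/(d-1)}$.

**THEOREM 1.2.** *Let $d\ge2$, $\alpha>1$ and $q_0<q<q_1$. Let $n\to\infty$, with $m=m(n)\le\infty$ satisfying $m^{q_0}/K_n^q\to\infty$. Then*

$$\mathscr E^{\rm fix}_{n,m}=(1+o(1))\,B^2K_n^{-2q}, \tag{1.5}$$

*and for $d=2$ equally spaced directions attain this value. Moreover,*

$$\liminf_{n\to\infty}\frac{\mathscr E^{\rm free}_{n,m}}{\mathscr E^{\rm fix}_{n,m}}\ge\Big(1+\frac{d-1}{2q}\Big)^{-2q/(d-1)}>\frac1e. \tag{1.6}$$

The restriction $\alpha>1$ cannot be relaxed.

**PROPOSITION 1.3.** *If $0<\alpha\le1$, then $\inf_n\mathscr E^{\rm free}_{n,\infty}>0$ for every $p$ and $q$.*

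*Contents.* Section 2 assembles some weighted polynomial inequalities. Section 3 introduces the operators that take the place of Hermite expansions. Section 4 proves the upper bounds and Section 5 the lower bounds. Sections 6–8 interpret the results, describe their limits and relate them to earlier work.

We close the introduction with notation. The polynomials of degree at most $m$ form the space $\mathscr P_m$, and $P_m$ is orthogonal projection onto it. The projection $Q_L=\sum_{k\le L}\Pi_k$ maps $\mathscr P_m$ into itself. Congruences $j\equiv k$ are modulo 2. The restrictions to the sphere of homogeneous polynomials of degree $K$ form the space

$$\mathscr S_K=\bigoplus_{k\le K,\ k\equiv K}\mathscr H_k,\qquad D_K=\dim\mathscr S_K=\binom{K+d-1}{d-1}.$$

The norm of $L^2(\sigma)$ is $\|\cdot\|_\sigma$, and $Z_k$ is the reproducing kernel of $\mathscr H_k$. By rotation invariance the reproducing kernel of $\mathscr S_K$ equals $D_K$ on the diagonal, so

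$$\sup\phi^2\le D_K\|\phi\|_\sigma^2,\qquad\phi\in\mathscr S_K. \tag{1.7}$$

Functions of $r$ are identified with radial functions, and $\langle x\rangle=(1+|x|^2)^{1/2}$. We write

$$\beta=\max(\alpha,2),\qquad b=\beta/(\beta-1)=q_1/q_0 .$$

Positive constants $c,C$ may depend on $d,\alpha,p,q,B_0,B$ and on other parameters declared fixed. Unless stated otherwise, $\alpha>1$.

**2. Polynomial approximation under exponential weights.** This section shows that a polynomial of degree $m$ lives within radius about $m^{1/\alpha}$ and resolves frequencies up to about $m^{1-1/\alpha}$. Such facts are classical in one variable [see Lubinsky (2007)], and Maizlish and Prymak (2014) give multivariate restricted range inequalities. We prove the versions needed here.

A crude growth bound will be used twice. For $P\in\mathscr P_m$, $m\ge1$,

$$P(y)^2\le C^m\langle y\rangle^{2m}\int_{|z|\le1/2}P(z)^2\,dz. \tag{2.1}$$

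To see it, expand $P$ in orthonormal products of Legendre polynomials on a cube inside $\{|z|\le1/2\}$. There are at most $(m+1)^d$ products, and each is bounded by $(C\langle y\rangle)^m$.

**LEMMA 2.1.** *There is a constant $A\ge1$ such that, for $m\ge1$ and $P\in\mathscr P_m$,*

(a) $\|P\,1\{|x|>Am^{1/\alpha}\}\|\le e^{-m}\|P\|$;

(b) $\|\nabla P\|\le Cm^{1-1/\alpha}\|P\|$.

PROOF. Regard $P$ as a polynomial in $y=m^{-1/\alpha}x$. Put

$$\eta_1(y)=|y|^\alpha/(2\alpha),\qquad \eta_2(y)=d\log(1+|y|^2),\qquad I=\int P^2e^{-2m\eta_1}dy .$$

By (2.1), $P(y)^2\le C^m\langle y\rangle^{2m}I$. For large enough $A$, independent of $m$, we have $\eta_1\ge\eta_2$ on $|y|\ge A$ and

$$\int_{|y|>A}P^2e^{-2m\eta_2}dy\le I\int_{|y|>A}\{C\langle y\rangle^{2-4d}\}^m\,dy\le e^{-2m}I. \tag{2.2}$$

This gives (a).

For (b), let $\chi$ be smooth with values in $[0,1]$, equal to 1 on $|y|\le A$ and to 0 on $|y|\ge2A$. Set $\eta=\chi\eta_1+(1-\chi)\eta_2$. By (2.2), $\int P^2e^{-2m\eta}dy\le2I$. Write $y=(t,y')$, fix $y'$ with $|y'|\le A$, and suppress it from the notation. On the upper half-plane define

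$$\Psi(z)=\frac1{\pi i}\int\frac{(\eta-\eta_2)(t)}{t-z}\,dt+2d\log(z+i\langle y'\rangle).$$

Then $\operatorname{Re}\Psi=\eta$ on the real axis. The function $\eta-\eta_2$ has compact support and, since $\alpha>1$, a Hölder continuous derivative. The Cauchy integral of a compactly supported Hölder function is bounded. Therefore $|\Psi'|\le C$ uniformly in $y'$, and $Pe^{-m\Psi}=O((1+|z|)^{-1})$ belongs to the Hardy space $H^2$.

The $L^2$ norm of an $H^2$ function on a horizontal line is at most its norm on the boundary. Thus for $|\zeta|=1/m$ and $\operatorname{Im}\zeta\ge0$,

$$\int|P(t+\zeta)|^2e^{-2m\eta(t)}dt\le C\int|(Pe^{-m\Psi})(t+\zeta)|^2dt\le C\int P^2e^{-2m\eta}dt .$$

Conjugation gives the same final bound for $\operatorname{Im}\zeta\le0$. Cauchy's formula on the circle $|\zeta|=1/m$ now yields $\int P'^2e^{-2m\eta}dt\le Cm^2\int P^2e^{-2m\eta}dt$. Integrating over $y'$,

$$\int_{|y|\le A}(\partial_1P)^2e^{-2m\eta_1}dy\le Cm^2I .$$

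Part (a), applied to $\partial_1P$, removes the restriction $|y|\le A$. Returning to the variable $x$ gives (b). □

The next lemma imitates $w^{-1/2}$ by polynomials.

**LEMMA 2.2.** *There are a smooth radial function $G\asymp w^{-1/2}$, radial polynomials $G_l\in\mathscr P_l$ with $1\le G_l\le G$, and a constant $c_0>0$ such that*

$$G-G_l\le Ce^{-l/2}\quad\text{for } |x|^\alpha\le c_0l,\qquad\qquad |\partial^\gamma G|+|\partial^\gamma G_l|\le C_\gamma\langle x\rangle^{(\alpha-1)|\gamma|}G\quad\text{for all } x.$$

PROOF. Take $G=\sum_ja_jr^{2j}$ with $a_j=(2\alpha)^{-2j/\alpha}/\Gamma(1+2j/\alpha)$, and let $G_l$ be the sum over $2j\le l$. For $a>0$, the Mittag-Leffler function satisfies $\sum_jz^j/\Gamma(1+aj)\sim a^{-1}\exp(z^{1/a})$ as $z\to+\infty$ [Erdélyi et al. (1955), Section 18.1]. Hence $G\asymp w^{-1/2}$, and

$$a_jr^{2j}\le4^{-j}G(2r)\le C4^{-j}\exp(C_1r^\alpha).$$

Summing over $2j>l$ gives the first bound.

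The second bound is clear for $r\le1$. For $r\ge1$ use $|\partial^\gamma r^{2j}|\le C_\gamma(1+j)^{|\gamma|}r^{2j-|\gamma|}$. The terms with $j\le2C_1r^\alpha$ contribute at most $C_\gamma r^{(\alpha-1)|\gamma|}G$. The others have $a_jr^{2j}\le C2^{-j}$ and contribute $O(1)$. □

**LEMMA 2.3.** $\|f-P_mf\|\le C(m+1)^{-q_0}\|f\|_{(p)}$.

PROOF. Let $a\ge0$ and $f\in C_c^\infty$. The divergence of $x\langle x\rangle^{2a+\alpha-2}f^2w$ integrates to zero, and $x\cdot\nabla w=-|x|^\alpha w$. Since $\langle x\rangle^\alpha\le C(1+|x|^\alpha)$, it follows that

$$\int\langle x\rangle^{2a+2\alpha-2}f^2w\le C\int\langle x\rangle^{2a+\alpha-1}|f|\,(|f|+|\nabla f|)\,w .$$

By Cauchy–Schwarz, $\|\langle x\rangle^{a+\alpha-1}f\|\le C(\|\langle x\rangle^af\|+\|\langle x\rangle^a\nabla f\|)$. Iteration gives

$$\|\langle x\rangle^{(\alpha-1)j}\partial^\gamma f\|\le C\|f\|_{(p)},\qquad j+|\gamma|\le p. \tag{2.3}$$

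Truncation and mollification extend (2.3) to all $f$ with $\|f\|_{(p)}<\infty$.

Now let $\|f\|_{(p)}=1$. We may assume that $m$ is large. By (2.3) and Lemma 2.2, $u=f/G$ has norm at most $C$ in the unweighted Sobolev space $H^p(\mathbb R^d)$. Put $l=\lfloor m/2\rfloor$ and $R=Am^{1/\alpha}$. By Jackson's theorem for a cube [e.g., Canuto and Quarteroni (1982)], some $P\in\mathscr P_l$ satisfies

$$\int_{[-R,R]^d}(u-P)^2\le C(R/l)^{2p}\sum_{|\gamma|=p}\int(\partial^\gamma u)^2\le Cm^{-2q_0}.$$

Let $h=PG_l\in\mathscr P_m$, so that $f-h=(u-P)G_l+f(1-G_l/G)$. On $|x|\le R$, the first term has norm $O(m^{-q_0})$ because $G_l^2w\le C$. The second has norm at most $Ce^{-l/2}+\|f1\{|x|^\alpha>c_0l\}\|$, which is $O(m^{-q_0})$ by (2.3).

In particular, $h$ has bounded norm on $|x|\le R$. By Lemma 2.1(a), its norm on $|x|>R$ is $O(e^{-m})$. The norm of $f$ there is $O(m^{-q_0})$, again by (2.3). □

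**3. The spherical harmonic expansion of a ridge function.** The components of a ridge function at different angular frequencies are not independent: the component of degree $k$ determines that of degree $k+2$. This section shows that the passage from one to the other loses energy, and computes how much.

For $u$ square integrable against $r^{d-1}dr$ on bounded intervals, define

$$V_ku(r)=\int_0^1u(rt)\,t^{k+d-1}dt,\qquad T_k=I-(2k+d)V_k .$$

For $l\ge k$ with $l\equiv k$, put $T_{k,l}=T_{l-2}\cdots T_{k+2}T_k$, where $T_{k,k}=I$. These operators commute, since they are built from dilations. On monomials,

$$V_kr^j=\frac{r^j}{j+k+d},\qquad T_kr^j=\frac{j-k}{j+k+d}\,r^j. \tag{3.1}$$

**LEMMA 3.1** (Energy identity). *For every $R>0$,*

$$\int_0^Ru^2r^{d-1}dr=\int_0^R(T_ku)^2r^{d-1}dr+(2k+d)R^d\,\{V_ku(R)\}^2. \tag{3.2}$$

*Consequently, for every $\alpha>0$,*

$$\|u\|^2=\|T_ku\|^2+(2k+d)\|r^{\alpha/2}V_ku\|^2. \tag{3.3}$$

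PROOF. Let $v=V_ku$. Then $u=rv'+(k+d)v$ and $T_ku=rv'-kv$, so

$$\{u^2-(T_ku)^2\}r^{d-1}=(2k+d)(r^dv^2)' .$$

By Cauchy–Schwarz, $(2k+d)r^dv(r)^2\le\int_0^ru^2t^{d-1}dt$, which tends to 0 with $r$. Integration gives (3.2). For (3.3), multiply by $-w'(R)=R^{\alpha-1}w(R)$ and integrate over $R$. □

The link with ridge functions is the Funk–Hecke formula [e.g., Dai and Xu (2013), Chapter 1]:

$$(\theta\cdot\omega)^j=\sum_k\lambda_{jk}Z_k(\theta,\omega),\qquad\lambda_{jk}=\frac{j!\,\Gamma(d/2)}{2^j\,((j-k)/2)!\;\Gamma((j+k+d)/2)} \tag{3.4}$$

for $k\le j$ with $k\equiv j$, and $\lambda_{jk}=0$ otherwise. Comparison with (3.1) shows that

$$T_{k,l}(\lambda_{jk}r^j)=\lambda_{jl}r^j. \tag{3.5}$$

**LEMMA 3.2.** *Let $h(x)=g(\theta\cdot x)$ with $g$ locally square integrable. Then $\Pi_kh(r\omega)=g_k(r)Z_k(\theta,\omega)$, where $g_l=T_{k,l}g_k$ whenever $l\ge k$ and $l\equiv k$.*

PROOF. For polynomial $g$, this is (3.4) and (3.5). On the ball of radius $R$, the general case follows by approximating $g$ with polynomials in $L^2[-R,R]$. The passage to the limit is justified by (3.2). □

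So far we know that $T_k$ is a contraction. On polynomials it contracts by a definite amount. Let $\mathscr P_{m,k}$ be the span of the $r^j$ with $k\le j\le m$ and $j\equiv k$. By (3.1), $V_k$ preserves $\mathscr P_{m,k}$, and $T_k$ maps it into $\mathscr P_{m,k+2}$.

**LEMMA 3.3.** *If $k,m\ge1$ and $u\in\mathscr P_{m,k}$, then $\|T_ku\|^2\le\exp\{-c(k/m)^{\beta-1}\}\|u\|^2$.*

PROOF. Assume $u\ne0$, and put $v=V_ku$ and $\Lambda=m^{1-1/\alpha}$. We move up two dimensions. Let $Y$ be a normalized spherical harmonic of degree $k$ on $S^{d+1}$. Then $v(r)Y(\omega)$ is a polynomial of degree at most $m$ on $\mathbb R^{d+2}$. For this polynomial, Lemma 2.1(b) reads

$$\|rv'\|^2+k(k+d)\|v\|^2\le C\Lambda^2\|rv\|^2,$$

where the norms are still those of dimension $d$. Since $u=rv'+(k+d)v$,

$$\|u\|\le C\Lambda\|rv\|,\qquad k\|v\|\le C\Lambda\|rv\|. \tag{3.6}$$

If $\alpha\le2$, Lemma 2.1(a) in dimension $d+2$ places at least half of $\|rv\|^2$ on $r\le Cm^{1/\alpha}$. Hence

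$$\|r^{\alpha/2}v\|^2\ge c\,m^{1-2/\alpha}\|rv\|^2\ge c\,m^{-1}\|u\|^2 .$$

If $\alpha\ge2$, Jensen's inequality and (3.6) give

$$\|r^{\alpha/2}v\|^2\ge\|rv\|^2\big(\|rv\|/\|v\|\big)^{\alpha-2}\ge c\,k^{\alpha-2}\Lambda^{-\alpha}\|u\|^2=c\,k^{\alpha-2}m^{1-\alpha}\|u\|^2 .$$

In both cases the last term of (3.3) is at least $c(k/m)^{\beta-1}\|u\|^2$. □

**4. Ridge function approximation from fixed directions.** This section proves the upper bounds. The plan is to write a polynomial as an integral of ridge functions over all directions, and to replace the integral by a finite sum. The low angular frequencies are reproduced exactly. The error consists of aliased high frequencies, and these are damped by a long product of the contractions $T_k$.

4.1. *Sets of directions.* Call $\Theta$ *$(K,\kappa)$-regular* if there is a linear map $M$ from $\mathscr S_K$ to signed measures on $\Theta$ such that, for all $\phi\in\mathscr S_K$,

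$$\int P\,d(M\phi)=\int P\phi\,d\sigma,\qquad P\in\mathscr S_K, \tag{4.1}$$

$$\Big|\int P\,d(M\phi)\Big|^2\le\kappa(J/K)^{d-1}\|P\|_\sigma^2\|\phi\|_\sigma^2,\qquad P\in\mathscr S_J,\ J\ge K. \tag{4.2}$$

Necessarily $\kappa\ge1$.

**LEMMA 4.1.** *Let $K\ge2$. There are sets that are both $(K,\kappa)$-regular and $(K-1,\kappa)$-regular, having*

(a) *at most $D_{2K}$ points and $\kappa=2^{d-1}$;*

(b) *$D_K$ points and $\kappa=D_K^3$.*

*For $d=2$, the $K+1$ directions with angles $i\pi/(K+1)$ serve in both cases.*

PROOF. (a) By Carathéodory's theorem, there is a cubature formula with at most $D_{2K}$ nodes $\theta_i$ and weights $c_i>0$ that is exact for $\sigma$ on $\mathscr S_{2K}$. In the plane, the stated directions with equal weights are exact on $\mathscr S_{2K}$. Put $M\phi=\sum_ic_i\phi(\theta_i)\delta_{\theta_i}$. Then (4.1) holds.

Let $Z$ be the reproducing kernel of $\mathscr S_K$. For $P\in\mathscr S_J$, apply (1.7) to $P\,Z(\theta_i,\cdot)\in\mathscr S_{J+K}$:

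$$P(\theta_i)^2D_K^2\le D_{J+K}\int P(\omega)^2Z(\theta_i,\omega)^2\,\sigma(d\omega).$$

Exactness gives $\sum_ic_iZ(\theta_i,\omega)^2=D_K$. Therefore

$$\sum_ic_iP(\theta_i)^2\le(D_{J+K}/D_K)\|P\|_\sigma^2\le(2J/K)^{d-1}\|P\|_\sigma^2 .$$

Since $\sum_ic_i\phi(\theta_i)^2=\|\phi\|_\sigma^2$, Cauchy–Schwarz gives (4.2). The same argument applies to $K-1$, because $\mathscr S_{2K-2}\subset\mathscr S_{2K}$.

(b) Take Fekete points for $\mathscr S_K$, that is, points maximizing the absolute value of the interpolation determinant. Their Lagrange functions satisfy $|\ell_i|\le1$. For $P\in\mathscr S_K$ we have $P=\sum_iP(\theta_i)\ell_i$. For $P\in\mathscr S_{K-1}$, apply this to $\theta\mapsto P(\theta)(\theta\cdot\omega)$ and evaluate at $\omega$. The same formula results, with $\ell_i(\omega)$ replaced by $(\theta_i\cdot\omega)\ell_i(\omega)$.

In either case $M\phi=\sum_i(\int\phi\ell_i\,d\sigma)\delta_{\theta_i}$ satisfies (4.1) and has total variation at most $D_K\|\phi\|_\sigma$. By (1.7), the left side of (4.2) is at most $D_JD_K^2\|P\|_\sigma^2\|\phi\|_\sigma^2$. This suffices, since $D_J/J^{d-1}$ decreases in $J$. □

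4.2. *Approximation of polynomials.* The main estimate follows. It shows that about $K^{d-1}$ directions can handle degrees up to $K^b$, provided that the angular degree stays below $K$.

**PROPOSITION 4.2.** *Fix $0<\delta<1$. Let $\Theta$ be $(K,\kappa)$-regular and $(K-1,\kappa)$-regular, let $L\le(1-\delta)(K-1)$, and let $1\le m\le K^b$. If $f\in\mathscr P_m$ and $Q_Lf=f$, then*

$$\operatorname{dist}^2(f,\mathscr R_m(\Theta))\le C\kappa\exp(-cK^b/m)\,\|f\|^2 .$$

PROOF. For bounded $K$ the assertion is trivial, so assume $K-1\ge2/\delta$. It suffices to treat the even and odd parts of $f$ separately. Let $K'\in\{K-1,K\}$ have the parity of $f$, and let $M$ be the map belonging to $K'$. All degrees below have this parity.

Write $f=\sum_{j\le m}r^jf_j(\omega)$ with $f_j\in\mathscr S_j$, and set

$$\phi_j=\sum_{k\le\min(L,j)}\lambda_{jk}^{-1}\Pi_kf_j\in\mathscr S_{K'},\qquad h(x)=\sum_j\int(\theta\cdot x)^j\,(M\phi_j)(d\theta).$$

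Then $h\in\mathscr R_m(\Theta)$. Let $\Pi_lM\phi$ denote the function $\omega\mapsto\int Z_l(\theta,\omega)(M\phi)(d\theta)$. By (3.4),

$$\Pi_lh=\sum_j\lambda_{jl}\,r^j\,\Pi_lM\phi_j .$$

For $l\le K'$, (4.1) gives $\Pi_lM\phi_j=\Pi_l\phi_j$, and so $\Pi_lh=\Pi_lf$. Hence $\|f-h\|^2=\sum_{l>K'}\|\Pi_lh\|^2$.

For $l\ge K'$ we have $\Pi_lh=\Pi_lMF_l$, where by (3.5)

$$F_l=\sum_j\lambda_{jl}r^j\phi_j=\sum_{k\le L}T_{k,l}\Pi_kf .$$

Here $T_{k,l}$ acts on $r$ and $\Pi_lM$ acts on $\omega$, so the two commute. Let $J=3^iK'$ with $i\ge0$. For $l>J$ we have $F_l=T_{J,l}F_J$, and $T_{J,l}$ is a contraction. Applying (4.2) with degree $3J$ at each radius,

$$\sum_{J<l\le3J}\|\Pi_lh\|^2\le\sum_{l\le3J}\|\Pi_lMF_J\|^2\le\kappa\,3^{(i+1)(d-1)}\|F_J\|^2. \tag{4.3}$$

It remains to bound $F_J$. Its terms are orthogonal. In an orthonormal basis of $\mathscr H_k$, the coefficients of $\Pi_kf$ lie in $\mathscr P_{m,k}$. For $k\le L$, the product $T_{k,J}$ contains $\lfloor\delta J/2\rfloor\ge\delta J/4$ factors $T_j$ with $j\ge(1-\delta)J$. Lemma 3.3 therefore gives

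$$\|F_J\|^2\le\exp(-cJ^\beta/m^{\beta-1})\|f\|^2\le\exp(-c\,3^iK^b/m)\|f\|^2 .$$

The last step uses $K^\beta/m^{\beta-1}=(K^b/m)^{\beta-1}\ge K^b/m$. Insert this in (4.3) and sum over $i$, remembering that $K^b/m\ge1$. □

4.3. *Approximation of smooth functions.* For $f\in\mathscr A_{pq}$, the definition of $[f]_q$ gives

$$\|f-Q_Lf\|\le B(L+1)^{-q}. \tag{4.4}$$

PROOF OF THE UPPER BOUND IN THEOREM 1.1. We may assume that $n$ is large. Let $K$ be the largest integer with $D_{2K}\le n$ (or $K=n-1$ in the plane), so that $K\asymp n^{1/(d-1)}$. Take $\Theta$ from Lemma 4.1(a), and let $L=\lfloor(K-1)/2\rfloor$.

Put $m_0=\min(m,\lfloor K^b\rfloor)$ and $m_i=\lfloor2^{-i}m_0\rfloor$. Then

$$Q_LP_{m_0}f=P_0f+\sum_{i:\,m_i\ge1}h_i,\qquad h_i=Q_L(P_{m_i}-P_{m_{i+1}})f .$$

The constant $P_0f$ is a ridge function. By Lemma 2.3, $\|h_i\|\le C(2^i/m_0)^{q_0}$. Since $h_i\in\mathscr P_{m_i}$ and $K^b/m_i\ge2^i$, Proposition 4.2 and (4.4) give

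$$\operatorname{dist}(f,\mathscr R_m(\Theta))\le B(L+1)^{-q}+Cm_0^{-q_0}\Big\{1+\sum_{i\ge0}2^{iq_0}e^{-c2^i}\Big\}\le C\,(K^{-q}+m^{-q_0}+K^{-q_1}).$$

Squaring gives the upper bound in (1.3). □

PROOF OF THE UPPER BOUND IN (1.5). Let $K$ be the largest integer with $D_K\le n$, so that $K\sim K_n$. Take $\Theta$ from Lemma 4.1(b). Fix $0<\delta<1$ and $b'$ with $q/q_0<b'<b$. Put $L=\lfloor(1-\delta)(K-1)\rfloor$ and $m_0=\min(m,\lfloor K^{b'}\rfloor)$. Applying Proposition 4.2 to $Q_LP_{m_0}f$,

$$\operatorname{dist}(f,\mathscr R_m(\Theta))\le B(L+1)^{-q}+Cm_0^{-q_0}+CD_K^{3/2}\exp(-cK^{b-b'}).$$

The last two terms are $o(K^{-q})$. Let $n\to\infty$ and then $\delta\to0$. □

**5. Lower bounds for arbitrary directions.** This section has two parts. The first uses radial functions to show that the gain stops at $q_1$. The second uses functions of high angular frequency to handle smaller $q$ and to produce the constants.

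5.1. *Radial functions.* The operators of Section 3 also give a bound that is independent of the directions.

**LEMMA 5.1.** *Let $\alpha>0$, and let $K$ be the least even integer with $D_{K/2}\ge2n$. For every radial $f$ of finite norm and every set $\Theta$ of at most $n$ directions,*

$$\operatorname{dist}(f,\mathscr R_\infty(\Theta))\ge\tfrac12\|T_{0,K}f\| .$$

PROOF. The members of $\mathscr S_{K/2}$ that vanish on $\Theta$ form a space of dimension at least $D_{K/2}/2$. Let $\{Y_i\}$ be an orthonormal basis for it, and put $\varphi=D_{K/2}^{-1}\sum_iY_i^2\in\mathscr S_K$. Then $\varphi$ vanishes on $\Theta$, $0\le\varphi\le1$, and $\int\varphi\,d\sigma\ge1/2$. For locally square integrable $h$ define

$$\mathscr Lh=\sum_{k\le K,\ k\text{ even}}T_{k,K}h^{(k)},\qquad h^{(k)}(r)=\int h(r\omega)\,\Pi_k\varphi(\omega)\,\sigma(d\omega).$$

By (3.3) and Cauchy–Schwarz, $\|\mathscr Lh\|\le\sum_k\|\Pi_kh\|\,\|\Pi_k\varphi\|_\sigma\le\|h\|$.

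If $h=g(\theta\cdot x)$, Lemma 3.2 gives $h^{(k)}=g_k\,\Pi_k\varphi(\theta)$, and so $\mathscr Lh=g_K\,\varphi(\theta)$. Thus $\mathscr L$ annihilates $\mathscr R_\infty(\Theta)$. For radial $f$, on the other hand, $\mathscr Lf=(\int\varphi\,d\sigma)\,T_{0,K}f$. □

Keep this $K\asymp n^{1/(d-1)}$, and fix a nonzero $\chi\in C_c^\infty(1,2)$. Radial functions have $[f]_q=0$, so only their Cartesian norms matter.

*Distant rings.* For $R\ge1$ and any $\alpha>0$, let $f_R=\chi(r/R)\,w^{-1/2}$. Differentiation gives

$$\|f_R\|_{(p)}\le C(1+R^{(\alpha-1)p})\|f_R\|. \tag{5.1}$$

If $u$ vanishes on $r<R$, then so do $V_ku$ and $T_ku$. For such $u$ of finite norm, (3.3) gives

$$(2k+d)R^\alpha\|V_ku\|^2\le\|u\|^2-\|T_ku\|^2\le2\|u\|\,\|u-T_ku\|=2(2k+d)\|u\|\,\|V_ku\| .$$

Hence $\|u-T_ku\|\le2(2k+d)R^{-\alpha}\|u\|$. Apply this to $u=T_{0,k}f_R$ and sum over even $k<K$:

$$\|f_R-T_{0,K}f_R\|\le CK^2R^{-\alpha}\|f_R\| .$$

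Take $R^\alpha$ to be a large constant multiple of $K^2$, so that $\|T_{0,K}f_R\|\ge\|f_R\|/2$. For $\alpha\le1$, the factor in (5.1) is bounded, and Lemma 5.1 proves Proposition 1.3. For $\alpha>1$, that factor is $O(K^{2q_0})$, and we obtain

$$\mathscr E^{\rm free}_{n,\infty}\ge cK^{-4q_0}. \tag{5.2}$$

The same functions account for the degree. Take $R=Am^{1/\alpha}$. By Lemma 2.1(a), the inner product of $f_R$ with $P\in\mathscr P_m$ is at most $e^{-1}\|f_R\|\,\|P\|$ in absolute value. Since $\mathscr R_m(\Theta)\subset\mathscr P_m$, (5.1) yields

$$\mathscr E^{\rm free}_{n,m}\ge\sup_{f\in\mathscr A_{pq}}\|f-P_mf\|^2\ge cm^{-2q_0}. \tag{5.3}$$

*Rapid ripples.* Let $f=\chi(r)\cos\xi r$ with $\xi\ge1$, so that $\|f\|_{(p)}\le C\xi^p$. The function

$$V_kf(r)=r^{-1}\int_0^r\chi(t)(t/r)^{k+d-1}\cos\xi t\,dt$$

vanishes for $r\le1$. The factor multiplying $\cos\xi t$ has supremum and total variation on $[0,r]$ bounded independently of $k$ and $r$. Integration by parts therefore gives $|V_kf|\le C/\xi$.

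Let $\|\cdot\|_*$ be the norm with weight $(3-r)_+$ in place of $w$. Integrate (3.2) over $0<R<3$, take $u=T_{0,k}f$, and sum over even $k<K$:

$$\|f\|_*^2-\|T_{0,K}f\|_*^2=\sum_k(2k+d)\int_0^3(T_{0,k}V_kf)^2r^d\,dr\le CK^2/\xi^2 .$$

The inequality holds because, by (3.2), $T_{0,k}$ is a contraction on $L^2([0,3],r^{d-1}dr)$. For large $\xi$ we have $\|f\|_*\ge c$. Taking $\xi$ to be a large constant multiple of $K$ gives $\|T_{0,K}f\|\ge c\|T_{0,K}f\|_*\ge c$. By Lemma 5.1,

$$\mathscr E^{\rm free}_{n,\infty}\ge cK^{-2p}. \tag{5.4}$$

5.2. *Functions of high angular frequency.* We now construct a large space of smooth functions in which each direction can account for only a few dimensions.

**PROPOSITION 5.2.** *Fix $\mu>1$ and $0<\delta<1$, and let $K=\lceil\mu K_n\rceil$. For all large $n$, the following hold with functions $f$ satisfying $\|f\|=1$ and $\|f\|_{(p)}\le CK^{q_0}$.*

(a) *For each set $\Theta$ of $n$ directions, there is an $f$ with*

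$$[f]_q^2\le(1+\delta)K^{2q},\qquad\operatorname{dist}^2(f,\mathscr R_\infty(\Theta))\ge1-\delta .$$

(b) *There is a single $f$ with*

$$[f]_q^2\le(1+\delta)\frac{d-1}{2q+d-1}K^{2q},\qquad\inf_\Theta\operatorname{dist}^2(f,\mathscr R_\infty(\Theta))\ge1-\mu^{1-d}-\delta .$$

PROOF. The weight may fail to be smooth at the origin. Modify it on the unit ball to a smooth radial weight whose ratio to the original is uniformly as close to 1 as we please. All the norms and distances above change by factors equally close to 1. Since $\delta$ is arbitrary, it suffices to work with the modified weight, which we still call $w$.

(1) *The test space.* Let $a$ be a large fixed integer, and put $l=aK$, $R=(c_0l)^{1/\alpha}$ and $\psi(x)=(1-|x|^2/R^2)_+^l$. Define

$$U=\{P\psi/w:\ P\in\mathscr P_l,\ Q_KP=P\},\qquad\nu=\dim U,\qquad\nu_0=n(l+1).$$

The space $U$ is the orthogonal sum of the spaces $\Pi_kU$, $k\le K$, and

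$$\dim\Pi_kU=(\lfloor(l-k)/2\rfloor+1)\dim\mathscr H_k .$$

The first factor lies between $(l-K)/2$ and $l/2+1$, and $\dim\mathscr H_k\sim2k^{d-2}/(d-2)!$. So if $a$ and then $n$ are large enough,

$$\frac{\nu_0}{\nu}<\min\Big(1,\ \mu^{1-d}+\frac\delta2\Big),\qquad\frac1\nu\sum_{k\le K}\{k(k+d-2)\}^q\dim\Pi_kU\le\Big(1+\frac\delta2\Big)\frac{d-1}{2q+d-1}K^{2q}. \tag{5.5}$$

(2) *Every $f\in U$ satisfies $\|f\|_{(p)}\le Cl^{q_0}\|f\|$.* Write $f=u/(wG_l)$ with $u=PG_l\psi$. For large $l$, Lemma 2.2 shows that on $|x|\le R$,

$$G_l\asymp w^{-1/2},\qquad|\partial^\gamma\{1/(wG_l)\}|\le CR^{(\alpha-1)|\gamma|}w^{-1/2}.$$

Also $R^{\alpha-1}\asymp l/R\asymp l^{1-1/\alpha}$. By Leibniz's rule, it is enough to show that

$$\int(\partial^\gamma u)^2dx\le C(l/R)^{2|\gamma|}\int u^2dx,\qquad|\gamma|\le p. \tag{5.6}$$

Rescale to $R=1$ and put $\rho=1-|x|^2$. On the unit ball, any derivative $v$ of $u$ of order at most $p$ is a polynomial of degree at most $4l$. It has the form $\tilde P\rho^j$ with $j\ge l/2$ and $\deg\tilde P\le3l$. Applying (2.1) to $\tilde P$,

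$$v(x)^2\le C^l(4\rho(x)/3)^{2j}\int v^2,\qquad|x|\le1 .$$

For a small fixed $\varepsilon$, the shell $\{\rho<\varepsilon\}$ therefore carries at most half of $\int v^2$. Hence $\int v^2\le(2/\varepsilon)\int\rho v^2$.

On the other hand, Legendre's differential equation shows that $\int_{-1}^1(1-t^2)g'^2\le j(j+1)\int_{-1}^1g^2$ for polynomials $g$ of degree at most $j$. Applied on each chord parallel to the $i$th axis, this gives $\int\rho(\partial_iv)^2\le4l(4l+1)\int v^2$. Using the two inequalities alternately proves (5.6).

(3) *Projection of ridge sums.* The inner product of $g(\theta\cdot x)$ with $P\psi/w$ is a constant multiple of $\int g(\theta\cdot x)P\psi\,dx$. Integration of monomials shows that, for $|t|<R$, the integral of $P\psi$ over the hyperplane $\theta\cdot x=t$ equals $(R^2-t^2)^{l+(d-1)/2}$ times a polynomial in $t$ of degree at most $l$.

These inner products are thus unchanged when $g$ is replaced by its least-squares polynomial of degree $l$ for the weight $(R^2-t^2)_+^{l+(d-1)/2}$. Let $X_\Theta$ be the orthogonal projection of $\mathscr R_l(\Theta)$ onto $U$. We have shown that

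$$\operatorname{dist}(f,\mathscr R_\infty(\Theta))\ge\operatorname{dist}(f,X_\Theta),\qquad f\in U. \tag{5.7}$$

Since $\dim X_\Theta\le\nu_0<\nu$, some unit vector of $U$ is orthogonal to $X_\Theta$. It has $[f]_q^2\le\{K(K+d-2)\}^q$, which proves (a).

(4) *Counting the subspaces.* Identify $U$ isometrically with $\mathbb R^\nu$. Let $W$ be the $\nu\times\nu_0$ matrix whose columns are the projections of $(\theta_i\cdot x)^j$, for $i\le n$ and $0\le j\le l$. Its entries are polynomials of degree at most $l$ in the $nd$ coordinates of $\Theta$. For $\tau>0$ put

$$H_{\Theta,\tau}=WW^t(WW^t+\tau I)^{-1}.$$

This symmetric matrix has eigenvalues in $[0,1]$ and rank at most $\nu_0$. As $\tau\downarrow0$, it tends to the orthogonal projection onto $X_\Theta$. Each entry is a ratio of polynomials in $(\Theta,\tau)$ of degree at most $2l\nu$, with positive denominator.

Compare each entry with each multiple of $\nu^{-2}$ in $[-1,1]$. The outcomes are the signs of at most $3\nu^4$ polynomials in $nd+1$ variables. Warren's bound states that $j$ real polynomials of degree at most $\Delta$ in $i\le j$ variables take at most $(C\Delta j/i)^i$ sign vectors in $\{-1,0,1\}^j$, with $C$ absolute [Warren (1968); Pollack and Roy (1993)]. Since $l,\nu\le Cn^2$, at most $\exp(Cn\log n)$ outcomes occur.

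Two matrices with the same outcome differ by at most $\nu^{-2}$ in each entry, and hence by at most $1/\nu$ in operator norm. Choose one matrix for each outcome, and call the resulting collection $\mathscr N$.

(5) *A random choice.* Let $\zeta$ be a standard Gaussian vector in $U$. For $H\in\mathscr N$, the variable $\zeta^tH\zeta$ is stochastically smaller than a chi-squared variable with $\nu_0$ degrees of freedom. It therefore exceeds $(1+\delta/4)\nu_0$ with probability at most $e^{-c\nu_0}$. Since $\nu_0\ge n^{1+1/(d-1)}$, a union bound shows that, with probability tending to 1,

$$\|\zeta\|^2-\operatorname{dist}^2(\zeta,X_\Theta)\le(1+\delta/4)\nu_0+\|\zeta\|^2/\nu\qquad\text{for all }\Theta .$$

The variables $\|\zeta\|^2/\nu$ and $[\zeta]_q^2/(\nu K^{2q})$ have variance $O(1/\nu)$. The first has mean 1, and the mean of the second is bounded by (5.5). By (5.5) and (5.7), $f=\zeta/\|\zeta\|$ satisfies (b) with probability tending to 1. □

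COMPLETION OF THE PROOF OF THEOREM 1.1. Take $f$ from Proposition 5.2(b) with $\mu=2$ and $\delta=1/4$. Since $q\ge q_0$, we have $cK^{-q}f\in\mathscr A_{pq}$. Thus $\mathscr E^{\rm free}_{n,\infty}\ge cn^{-2q/(d-1)}$ for large $n$, and by monotonicity for all $n$. Together with (5.2)–(5.4), this gives the lower bound in (1.3). Balancing the two terms, with $m\asymp N^{1/d^*}$ and $n\asymp N^{1-1/d^*}$, gives (1.4). □

COMPLETION OF THE PROOF OF THEOREM 1.2. Scale the functions of Proposition 5.2 so that the stated bounds on $[f]_q$ become $B$. Their Cartesian norms are then $O(K^{q_0-q})=o(1)$, so they lie in $\mathscr A_{pq}$ for large $n$. Letting $\delta\to0$, we obtain for every $\mu>1$

$$\liminf\frac{\mathscr E^{\rm fix}_{n,\infty}}{B^2K_n^{-2q}}\ge\mu^{-2q},\qquad\liminf\frac{\mathscr E^{\rm free}_{n,\infty}}{B^2K_n^{-2q}}\ge\frac{2q+d-1}{d-1}\,(1-\mu^{1-d})\,\mu^{-2q}.$$

In the first inequality let $\mu\downarrow1$, which completes (1.5). In the second take $\mu^{d-1}=1+(d-1)/(2q)$, which gives (1.6). □

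**6. Interpretation.** Three different features of a function can force the use of many directions. Write $n\asymp K^{d-1}$. Angular frequency $k$ requires $K\gtrsim k$. Radial frequency $\xi$ near the center of the distribution requires $K\gtrsim\xi$. A ring at distance $R$ requires $K\gtrsim R^{\alpha/2}$. These three requirements produce the three exponents in

$$s=\min\{q,\ p,\ 2p(1-1/\alpha)\}.$$

*The role of the Gaussian.* The last two exponents coincide exactly at $\alpha=2$. With lighter tails, oscillation at the center is the limiting feature, and the reduction in dimensionality fades as $\alpha\to\infty$. With heavier tails, distant rings are the limiting feature. The rates then deteriorate as $\alpha\downarrow1$, but angular smoothness can still double the exponent of $n$.

*The value of pursuit.* Over $\mathscr A_{pq}$, searching for directions does not improve the worst-case rate. Between the thresholds it can improve the squared error only by a factor below $e$. The reduction in dimensionality comes from the ridge form (1.1) itself.

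**7. Some cautions.** The results concern approximation error. We make no claim about estimation from a sample, where the scarcity of data in the tails raises separate problems. The dimension is fixed throughout, and the implied constants in (1.3) depend on it. The construction does not bound the individual profiles, which may be large and cancel.

Theorem 1.2 confines the constant for free directions to an interval and does not identify it. At $q=q_0$ and for $q\ge q_1$, we have determined only the order of the error.

**8. Further and related work.**

*Extensions.* Identity (3.2) does not involve the weight. It makes $T_k$ a contraction for every spherically symmetric density that decreases with radius, and Lemma 5.1 holds in that generality. Extending Proposition 4.2 to another such density requires only an analog of Lemma 3.3.

*Gaussian measure.* The smoothness classes, the measure of complexity and the plan of truncating in degree and angle before bounding aliased terms are due to DJ. They also remark that $n$-widths show the dimensionality 1.5 to be best possible for linear methods when $q=p$. Bortolotto, Ganacim and Oliveira (2026) give lower bounds for radial functions in high dimensions, under a bound on the norms of the profiles. No such bound is assumed in Section 5.

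*The ball.* For Sobolev classes on the ball, Maiorov (1999) found the order $n^{-p/(d-1)}$ of the $L^2$ error with free directions. Geuchen, Salanevich, Schavemaker and Voigtlaender (2024) treat other norms and multivariate ridge functions. On a ball, $p$ Cartesian derivatives already control $p$ angular derivatives. This corresponds formally to $\alpha=\infty$, where $q_0=q_1$ and the phenomenon studied here disappears.

Several of our tools come from that literature. Discretizing a ridge integral by cubature is the method of Petrushev (1998). Projecting onto a finite-dimensional space and counting sign patterns is Maiorov's idea. Lower bounds for radial functions were connected with quadrature by Oskolkov (1997) on the disc, and extended to the ball by Konovalov, Leviatan and Maiorov (2008); inequality (5.4) is of the same kind. The sum of squares in Lemma 5.1 is close in spirit to Vybíral (2020). The optimization over $\mu$ leading to (1.6) is the one that occurs in best $n$-term approximation of ellipsoids [Stepanets (2001)].

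*Tomography and transplantation.* Analysis of ridge sums by angular frequency goes back to work on tomography [Logan and Shepp (1975); Davison and Grünbaum (1981)], which relies on special weights whose orthogonal polynomials behave well under projection. Up to sign and normalization, $T_k$ is the classical transplantation operator between Hankel transforms whose orders differ by two; see Stempak and Trebels (1997) for such operators. Measuring its loss of energy, through (3.3) and Lemma 3.3, is what allows the present argument to dispense with special weights.
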